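\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Value of Predicting the Vehicle Ahead When Approaching a Traffic Light}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much energy an autonomous vehicle can lose by not knowing the future motion of the vehicle that it follows through a green light. The vehicle is a double integrator with speed limits, and energy is the integral of the squared acceleration. A clairvoyant benchmark keeps the spacing within $\pm G$ of its nominal value, while a controller with limited preview is allowed $\pm CG$. Let $\Lambda$ be the planning horizon divided by the larger of the preview and the time scale on which the leader can shift by $G$. For $2k-1<C<2k+1$, $k=1,2,\ldots$, we prove that the best worst-case ratio of the two energies is of order $\Lambda^{3/k}$. The lower bound assumes that the initial speed is away from the speed limits and that cruising meets the green light. A bounded ratio thus requires $C$ of order $\ln\Lambda$. Without any preview, this order suffices for the ratio $1+\varepsilon$. Acceleration limits are not imposed, but the controllers without preview stay within a constant multiple of the leader's acceleration bound. The same exponents hold for a prescribed arrival time when there is no preview and the follower has no speed limits.
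\end{abstract}

\section{Introduction}

Much of the energy used in urban driving goes into speed changes that better information would have made unnecessary. Connected and automated vehicles can obtain part of this information from the infrastructure. A vehicle that receives the timing of the next traffic light can plan a smooth approach and cross without stopping \cite{asadi}. For a vehicle alone on the road, Meng and Cassandras \cite{mc1} solve this Economical Arrival and Departure (ECO-AND) problem analytically. They name interference from other road users as the first open direction, and suggest predicting the vehicles ahead.

Prediction is the usual remedy. The extension in \cite{mc2} handles interfering traffic by assuming that the future speed of the preceding vehicle can be estimated accurately. A model predictive controller that accounts for the preceding vehicle is developed in \cite{kamal}, and energy is minimized behind a known trajectory in \cite{hadji}. A second remedy is to let the gap vary, so that it absorbs the speed fluctuations of the leader. This is the principle of wave smoothing, which is reviewed in \cite{ji} together with the reasons why the gap must stay bounded. Uncertainty in the signal itself is treated in \cite{sun}. To our knowledge, it has not been established how much is lost when the prediction is short or absent, or how much freedom in the gap makes up for it.

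We study this question by comparing a controller with a clairvoyant benchmark that has fewer resources, as in \cite{sleator,kp}. Constant competitive ratios are known for control problems with strongly convex or quadratic state costs and no hard state constraints \cite{shi,goel}. They are also known for speed scaling \cite{yds,bkp}, where the dynamics are of first order and each job announces its deadline. The closest formulation known to us is in \cite{lifshits}, which compares causal and noncausal pursuit of a Wiener process within a band, for the integral of the squared speed. These results do not cover an acceleration cost with hard spacing constraints and an arbitrary leader.

There are two difficulties. First, the benchmark ignores small fluctuations of the leader at no cost, so the controller must ignore them too, without knowing whether they begin a large maneuver. Second, this ambiguity arises on every time scale at once. We resolve it by splitting the leader's motion into frequency bands and giving each band its own dead zone. The main contributions are as follows, with $C$ and $\Lambda$ as in the abstract and the lower bounds subject to Assumption~\ref{A1} below.

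\begin{itemize}
\item The optimal energy ratio is of order $\Lambda^{3/k}$ for $2k-1<C<2k+1$. The exponent is a staircase in $C$, with steps at the odd integers. The lower bound also applies to controllers that know the probability law of the leader.

\item No fixed widening of the spacing window gives a bounded ratio. A widening of order $\ln\Lambda$ is necessary, and it brings an explicit controller without preview within a factor $1+\varepsilon$ of the benchmark for every admissible leader.

\item The staircase persists for the fixed terminal time problem of \cite{mc1}, when there is no preview and the follower's limits are dropped.
\end{itemize}

Three tools are borrowed. Thresholding band by band is a causal version of Donoho's wavelet shrinkage \cite{donoho}. The exponent $3$ comes from replacing the threshold by the play operator of hysteresis theory \cite{kras}. The factor $1+\varepsilon$ comes from the idea behind the IMS localization formula \cite{cycon}, applied here to amplitudes.

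Section~\ref{s2} states the problem. Section~\ref{mr} treats the free terminal time case in Subsection~\ref{free} and the fixed terminal time case in Subsection~\ref{fixed}. Section~\ref{ne} works out an example, and Section~\ref{con} lists the questions that remain.

\section{Problem Formulation}\label{s2}

As in \cite{mc1}, the position, speed and acceleration of the controlled vehicle obey
\begin{equation}
\dot x=v,\quad \dot v=u,\quad x(0)=0,\quad v(0)=v_0. \label{dyn}
\end{equation}
The traffic light is at distance $l$ and is known to be green during $[t_g,t_f]$. Let $y(t)$ be the position of the leader minus a nominal spacing. We assume that
\begin{equation}
\begin{gathered}
y(0)=0,\quad \dot y(0)=v_0,\\
v_{\min}\le\dot y\le v_{\max},\quad |\ddot y|\le a,
\end{gathered}\label{lead}
\end{equation}
where $0<v_{\min}<v_{\max}$ and $a>0$. Given $G>0$ and $C\ge1$, the vehicle must stay in the spacing window
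\begin{equation}
|x(t)-y(t)|\le CG,\qquad 0\le t\le t_f. \label{win}
\end{equation}
One side of (\ref{win}) is the rear-end safety constraint. The other keeps the vehicle from falling behind, since distance lost to a leader at the speed limit cannot be recovered. A leader is \emph{admissible} if it satisfies (\ref{lead}) and the whole window passes the light on green:
\begin{equation}
y(t_g)+CG\le l\le y(t_f)-CG. \label{adm}
\end{equation}

\begin{problem}\label{P1}
ECO-AND Problem Behind a Leader
\[
\min_u\ J^u=\int_0^{t_f}u^2(t)\,dt
\]
subject to (\ref{dyn}), (\ref{win}),
\begin{align}
&v_{\min}\le v(t)\le v_{\max}, \label{spd}\\
&x(t_g)\le l\le x(t_f). \label{green}
\end{align}
\end{problem}

The crossing time is free within the green interval, and (\ref{green}) follows from (\ref{win}) and (\ref{adm}). Any two feasible trajectories cross within $2CG/v_{\min}$ of each other, so we compare only their energies. No acceleration limit is imposed, and peak accelerations are reported separately.

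The \emph{benchmark} $J^*(y)$ is the optimal value of Problem~\ref{P1} when $y$ is known and $CG$ is replaced by $G$ in (\ref{win}). This convex problem is feasible, with $x=y$, and we denote its optimal trajectory by $z$.

A \emph{controller with preview} $H\ge0$ assigns a feasible input to every admissible leader, in such a way that $u$ on $[0,t]$ depends only on $y$ up to time $t+H$. Any forecast computed from these observations is part of the controller. It may be randomized independently of the leader, in which case $J^u$ is averaged. Let $R$ be the infimum of all $R'$ for which some such controller achieves
\[
J^u\le R'J^*(y)\quad\text{for every admissible } y.
\]

To normalize the problem, put $\Delta=v_{\max}-v_{\min}$ and
\begin{equation}
\tau_*=\max\Big\{H,\ \frac G\Delta,\ \sqrt{\frac Ga}\Big\},\qquad \Lambda=\frac{t_f}{\tau_*}. \label{Lam}
\end{equation}
We assume $\Lambda\ge2$ throughout. In all proofs the units are chosen so that $G=\tau_*=1$. Then $t_f=\Lambda$, and $H\le1$, $\Delta\ge1$, $a\ge1$, with equality in at least one of these three. The following condition is used only for lower bounds.

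\begin{assumption}\label{A1}
The cruising leader $y(t)=v_0t$ is admissible, and $v_{\min}+\Delta/4\le v_0\le v_{\max}-\Delta/4$.
\end{assumption}

\section{Main Results}\label{mr}

The controllers are built in two stages. A filter bank produces a trajectory inside the spacing window, and a limiter then enforces the speed limits. We begin with two lemmas that are needed in both subsections.

All signals vanish for $t<0$, and $*$ denotes convolution. We write $\|\cdot\|$, $\|\cdot\|_{[0,b]}$ and $\|\cdot\|_1$ for the norms of $L^2(\mathbb R)$, $L^2[0,b]$ and $L^1(\mathbb R)$. The letter $c$ denotes absolute constants, and $K$ denotes constants that depend only on $\varepsilon$. Both may change from line to line.

Fix $\varepsilon\in(0,1]$. Appendix~\ref{a1} constructs $\mu\in(0,1)$, $\sigma\in(0,\frac12]$ and a smooth kernel $L$ supported in $[\mu,1]$ such that, with $\partial=d/dt$,
\begin{equation}
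\begin{gathered}
\textstyle\int L=1,\qquad\int tL=\int t^2L=0,\\
\|(1+\sigma'\partial)^5L\|_1\le1+\varepsilon\quad\text{for }0\le\sigma'\le\sigma.
\end{gathered}\label{ker}
\end{equation}
For $t\ge0$, let
\[
F(t)=\frac{t^4e^{-t/\sigma}}{24\sigma^5},\qquad E(t)=e^{-t}.
\]
The probability density $F$ is the impulse response of $(1+\sigma\partial)^{-5}$. The functions $F$, $|\dot F|$, $|\ddot F|$ and $\int_t^\infty F$ are at most $KE(t)$ for $t\ge0$.

Given $r\ge2$, define the time scales $\tau_j=r^{-j}t_f/\mu$ for $j\in\mathbb Z$. Put $L_j(t)=\tau_j^{-1}L(t/\tau_j)$, and define $F_j$ and $E_j$ likewise. The band-pass filters and their dead zones are
\begin{gather*}
D_j=(1+\sigma\tau_j\partial)^5(L_j-L_{j-1}),\\
h_1=1+\varepsilon,\qquad h_j=2(1+\varepsilon)\quad(j\ge2).
\end{gather*}

\begin{lemma}\label{L1}
(i) On $[0,t_f]$ we have $D_j=0$ for $j\le0$, and $\sum_{j=1}^nF_j*D_j=L_n$ for $n\ge0$. Moreover, $\int_0^{t_f}|D_j|\le h_j$ for $j\ge1$.

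(ii) Let $Z(0)=\dot Z(0)=0$, and let $\ddot Z\in L^2$ have compact support. Put $s_j=D_j*Z$ and
\[
\alpha_j=\tau_{j-1}^{-1}\|\dot s_j\|+\tau_{j-1}^{-2}\|s_j\|.
\]
Then $\sum_{j\in\mathbb Z}\alpha_j^2\le c\|\ddot Z\|^2$. This remains true if one $s_n$ is replaced by $Z-L_{n-1}*Z$.
\end{lemma}

Appendix~\ref{a1} contains the proof.

Given two Lipschitz barriers and a starting point between them, the \emph{play} is the Lipschitz path that stays between the barriers, increases only while on the lower one, and decreases only while on the upper one. It depends causally on the barriers \cite{kras}. We need a version that relaxes to zero.

Let $d$ and $h>0$ be Lipschitz on $[0,b]$, with $d(0)=0$. Let $q$ be the play with barriers $e^{t/\tau_{j-1}}(d\pm h)$ and $q(0)=0$, held constant after $b$. Define
\[
\mathcal P_j[d,h](t)=e^{-t/\tau_{j-1}}q(t).
\]

\begin{lemma}\label{L2}
The path $p=\mathcal P_j[d,h]$ satisfies $|p-d|\le h$ on $[0,b]$. If $s$ is any absolutely continuous path with $s(0)=0$ and $|s-d|\le h$ on $[0,b]$, then
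\[
\big\|E_j*|\dot p|\big\|\le2\sqrt r\,\big\|\dot s+s/\tau_{j-1}\big\|_{[0,b]}.
\]
\end{lemma}

Appendix~\ref{a2} contains the proof. The path $p$ is computed from $d$ alone, yet the lemma compares it with every path $s$ in the band.

\subsection{Free Terminal Time Problem}\label{free}

The next lemma enforces (\ref{spd}). The resulting loss can be made small either in the window or in the energy.

\begin{lemma}\label{L3}
Let $y$ satisfy (\ref{lead}), and let $x$ satisfy (\ref{dyn}) with $u\in L^2$ and $|x-y|\le W$. There is a causal transformation of $x$ into a trajectory $\tilde x$ that satisfies (\ref{dyn}) and (\ref{spd}), has $\sup|\tilde u|\le K\sup|u|$, and has whichever of the following properties we choose:
\begin{enumerate}
\item[(i)] $|\tilde x-y|\le(1+\varepsilon)^2W$ and $\int\tilde u^2\le K\int u^2$;
\item[(ii)] $|\tilde x-y|\le KW$ and $\int\tilde u^2\le(1+\varepsilon)^2\int u^2$.
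\end{enumerate}
\end{lemma}

Appendix~\ref{a3} contains the proof. We can now state the main theorem.

\begin{theorem}\label{T1}
Consider Problem~\ref{P1} with preview $H\ge0$. Let $k\ge1$ be an integer and $0<\varepsilon<1$.

(a) If $C\ge(2k-1)(1+\varepsilon)$, then
\[
R\le K\Lambda^{3/k},
\]
where $K$ depends only on $\varepsilon$. When $H=0$, the controller also satisfies $|u|\le Ka$.

(b) If $C\le(2k+1)(1-\varepsilon)$, $\Lambda\ge48\cdot2^k$ and Assumption~\ref{A1} holds, then
\[
R\ge\frac{\varepsilon^2}{140}\Big(\frac\Lambda{48}\Big)^{3/k}.
\]
Moreover, there is a probability distribution on admissible leaders under which $\mathbb E J^u/\mathbb EJ^*$ obeys this lower bound for every controller.
\end{theorem}

\begin{IEEEproof}
We first prove (a). Since $\varepsilon$ is arbitrary, it suffices to reach the window $(2k-1)(1+2\varepsilon)(1+\varepsilon)^2$. By Lemma~\ref{L3}(i), we may then ignore (\ref{spd}) and aim at $(2k-1)(1+2\varepsilon)$.

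Put $Y=y-v_0t$ and $Z=z-v_0t$. Both vanish at $0$ together with their derivatives, and $|Y-Z|\le g$ with $g=1$. For later use, Steps 1 to 3 are written for any positive, nondecreasing, smooth $g$ on an interval $[0,b]$ with $b\le t_f$. We continue $Z$ affinely after $b$.

\emph{Step 1: the controller.} Let $\Lambda'=10\Lambda/(\mu\varepsilon)$ and $r=\max\{2,\Lambda'^{1/k}\}$. Let $n$ be the least integer with $r^n\ge\Lambda'$. Then
\begin{equation}
1\le n\le k,\quad r^3\le K\Lambda^{3/k},\quad\frac\varepsilon{20}\le\tau_n\le\frac\varepsilon{10}. \label{par}
\end{equation}
The controller follows $x=v_0t+X$, where
\begin{equation}
\begin{gathered}
d_j=D_j*Y,\qquad p_j=\mathcal P_j[d_j,h_jg],\\
X_j=F_j*p_j,\qquad X=\sum_{j=1}^nX_j.
\end{gathered}\label{ctrl}
\end{equation}
Every operation is causal, and $X(0)=\dot X(0)=0$. Since $F_j$ is a probability density and $g$ is nondecreasing, Lemmas~\ref{L1}(i) and \ref{L2} give
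\begin{equation}
|X-L_n*Y|\le g\sum_{j=1}^nh_j\le(2k-1)(1+\varepsilon)g. \label{err}
\end{equation}

\emph{Step 2: its energy.} Let $s_j$ and $\alpha_j$ be as in Lemma~\ref{L1}(ii). On $[0,b]$,
\[
|s_j-d_j|=|D_j*(Z-Y)|\le h_jg.
\]
Hence Lemma~\ref{L2} applies with $s=s_j$. The function $w_j=E_j*|\dot p_j|$ therefore satisfies
\begin{equation}
\|w_j\|\le2\sqrt r\,\tau_{j-1}\alpha_j=2r^{3/2}\tau_j\alpha_j. \label{wj}
\end{equation}
From $\dot X_j=F_j*\dot p_j$ we obtain
\begin{equation}
|\dot X_j|+\tau_j|\ddot X_j|+\tau_j^2|\dddot X_j|\le Kw_j. \label{Xj}
\end{equation}
For $i\le j$, integration by parts on $\mathbb R$ now yields
\[
\Big|\int\ddot X_i\ddot X_j\Big|\le\|\dddot X_i\|\,\|\dot X_j\|\le Kr^3\,2^{-(j-i)}\alpha_i\alpha_j.
\]
Summing over $i$ and $j$, and using Lemma~\ref{L1}(ii) and (\ref{par}), we get
\begin{equation}
\|\ddot X\|_{[0,b]}^2\le K\Lambda^{3/k}\|\ddot Z\|_{[0,b]}^2. \label{en}
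\end{equation}

\emph{Step 3: the case $\Delta=1$ or $a=1$.} Here one of the bounds
\begin{equation}
|\dot Y|\le5g\quad\text{or}\quad|\ddot Y|\le5g \label{reg}
\end{equation}
holds throughout. By (\ref{ker}) and Taylor's formula, $|L_n*Y-Y|\le10\tau_ng\le\varepsilon g$. Together with (\ref{err}), this gives
\begin{equation}
|X-Y|\le(2k-1)(1+2\varepsilon)g. \label{err2}
\end{equation}
With $g=1$ and $b=t_f$, (\ref{en}) and (\ref{err2}) are the required bounds. Also,
\begin{equation}
\ddot X=\partial^2(L_n*Y)+\sum_{j=1}^n\ddot F_j*(p_j-d_j). \label{peak}
\end{equation}
By (\ref{par}) and (\ref{reg}), $|\ddot X|\le K+K\sum_{j\le n}\tau_j^{-2}\le Ka$. This case includes $H=0$.

\emph{Step 4: the case $H=1$.} Now $L_n*Y-Y$ need not be small, and we use the preview to remove it. Take $g=1$ and $b=t_f$, and change the last band to
\[
d_n=Y-L_{n-1}*Y,\qquad s_n=Z-L_{n-1}*Z.
\]
We still have $|s_n-d_n|\le h_n$, also for $n=1$ because $L_0=0$ on $[0,t_f]$. Thus Step 2 remains valid. We shall find a correction $\chi$ with $\chi(0)=\dot\chi(0)=0$ and
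\begin{equation}
|X_n+\chi-d_n|\le h_n. \label{tube}
\end{equation}
Since $\sum_{j=1}^{n-1}F_j*d_j+d_n=Y$, it will follow that $|X+\chi-Y|\le\sum_{j=1}^nh_j$, and the controller can follow $v_0t+X+\chi$.

Cover $[0,t_f]$ by subintervals $I$ with lengths in $[\frac12,1]$ and bounded overlap, only one of which contains $0$. Choose them so that there is a smooth partition of unity $\psi_I$ on $[0,t_f]$, subordinate to the cover, whose first two derivatives are bounded by $c$. Let $\chi_I$ minimize
\[
N_I(\chi)=\int_I(\chi^2+\dot\chi^2+\ddot\chi^2)
\]
subject to (\ref{tube}) on $I$, and to $\chi(0)=\dot\chi(0)=0$ if $0\in I$. By the preview, $\chi_I$ is known when $I$ begins. The function $\chi=\sum_I\psi_I\chi_I$ satisfies (\ref{tube}) by convexity, and $\int\ddot\chi^2\le c\sum_IN_I(\chi_I)$.

To bound $N_I(\chi_I)$, let $t_I$ minimize $|p_n-s_n|$ on $I$, with $t_I=0$ if $0\in I$. By continuity, $(p_n-s_n)(t_I)$ lies between $0$ and $(p_n-s_n)(t)$ for every $t\in I$. Hence $s_n+(p_n-s_n)(t_I)$ lies between $s_n$ and $p_n$, both of which are within $h_n$ of $d_n$. Consequently
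\[
\chi_I^\circ=s_n+(p_n-s_n)(t_I)-X_n
\]
is feasible for the problem on $I$.

The tail bound on $F$ gives
\[
|\chi_I^\circ(t_I)|=|(p_n-F_n*p_n)(t_I)|\le Kw_n(t_I).
\]
Since $w_n(t+t')\ge e^{-t'/\tau_n}w_n(t)$ for $t'\ge0$, we have $w_n(t_I)^2\le K\int_{t_I}^{t_I+1}w_n^2$. The derivatives of $\chi_I^\circ$ are those of $s_n-X_n$. Using (\ref{Xj}), we conclude that
\[
\sum_IN_I(\chi_I^\circ)\le K\big(\|w_n\|^2+\|\dot s_n\|^2+\|\ddot s_n\|^2\big).
\]
Here $\|\dot s_n\|\le r\alpha_n$ and $\|\ddot s_n\|\le3\|\ddot Z\|$. By (\ref{wj}), the right side is at most $Kr^3\|\ddot Z\|^2$. This proves (a).

\emph{Step 5: the leaders for (b).} Let $\varrho=(\Lambda/48)^{1/k}\ge2$. For $0\le j\le k$, put $T_j=12\varrho^{k-j}$ and $t_j=T_0+\dots+T_j$. Then $T_0=t_f/4$ and $t_k\le t_f/2$.

Let $\varphi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. It has $|\varphi'|\le\frac32$, $|\varphi''|\le6$ and $\int\varphi''^2=12$. Let $\varphi_j$ and $\varphi_*$ be this unit step rescaled in time to $[t_j-T_j,t_j]$ and $[t_f/2,t_f]$, respectively. For $0\le i\le k$, define
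\begin{align*}
y_i&=v_0t-\varphi_0-2\sum_{j=1}^i\varphi_j+(2i+1)\varphi_*,\\
z_i&=v_0t-2\sum_{j=0}^{i-1}\varphi_j+2i\varphi_*.
\end{align*}
Thus leader $i$ drops back in faster and faster steps, stops doing so after step $i$, and slowly returns.

Since $T_j\ge12$ and $t_f\ge48\cdot2^k$, all these paths have speeds within $\frac14$ of $v_0$ and accelerations at most $1$ in magnitude. Also $y_i\le v_0t$, with equality at $t_f$. Hence every $y_i$ is admissible by Assumption~\ref{A1}. Furthermore,
\[
y_i-z_i=\varphi_0-2\varphi_i+\varphi_*\in[-1,1].
\]
The benchmark may therefore use $z_i$, which omits the last and fastest step. So $J^*(y_0)=0$, and for $i\ge1$,
\begin{equation}
J^*(y_i)\le48\sum_{j<i}T_j^{-3}+6i^2T_0^{-3}\le61\,T_{i-1}^{-3}. \label{off}
\end{equation}

\emph{Step 6: the response of a controller.} Fix a controller, and condition on its random choices if it has any. Let $u_i$ and $J_i$ be its input and energy against $y_i$. Divide $[0,t_k]$ into $I_0,\dots,I_k$ at the points $t_0-H,\dots,t_{k-1}-H$. Since $y_i=y_k$ on $[0,t_i]$, we have $u_k=u_i$ on $I_i$. On the same interval, $t_k-t\le2T_i+1\le3T_i$. The window constraint at time $t_k$ for leader $y_k$ gives
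\begin{align*}
\varepsilon(2k+1)&\le2k+1-C\le\Big|\int_0^{t_k}(t_k-t)u_k\,dt\Big|\\
&\le3\sum_{i=0}^k\sqrt{T_i^3J_i}\le3\Big((k+1)\sum_{i=0}^kT_i^3J_i\Big)^{1/2}.
\end{align*}
By (\ref{off}), $\sum_iT_i^3J^*(y_i)\le61k\varrho^{-3}$. Choose $y_i$ with probability proportional to $T_i^3$. Then
\[
\frac{\mathbb EJ^u}{\mathbb EJ^*}\ge\frac{\varepsilon^2(2k+1)^2}{549\,k(k+1)}\,\varrho^3\ge\frac{\varepsilon^2}{140}\,\varrho^3,
\]
which proves (b).
\end{IEEEproof}

\begin{corollary}\label{C1}
Let Assumption~\ref{A1} hold.

(i) If $C$ is fixed and $2k-1<C<2k+1$, then $R=\Theta(\Lambda^{3/k})$ as $\Lambda\to\infty$, with constants depending only on $C$.

(ii) If $C\ge3\lceil\log_2\Lambda\rceil$, then $R\le c$. Conversely, if $R\le R_0$ for some $R_0\ge1$, then
\[
\lceil C\rceil\ge\frac{3\ln(\Lambda/48)}{\ln(560R_0)}.
\]
\end{corollary}

\begin{IEEEproof}
For (i), apply both parts of Theorem~\ref{T1} with a small $\varepsilon$. For (ii), take $\varepsilon=\frac12$, with $k=\lceil\log_2\Lambda\rceil$ in (a) and $k=\lceil C\rceil$ in (b). If (b) does not apply because $\Lambda<48\cdot2^k$, the asserted inequality holds trivially.
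\end{IEEEproof}

\begin{table}[t]
\caption{Order of the optimal energy ratio for fixed $C$ under Assumption~\ref{A1}}
\label{ta1}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c|c|c}\hline
$C$ & $(1,3)$ & $(3,5)$ & $(5,7)$ & $(7,9)$\\\hline
$R$ & $\Lambda^3$ & $\Lambda^{3/2}$ & $\Lambda$ & $\Lambda^{3/4}$\\\hline
\end{tabular}
\end{table}

\begin{remark}
The pattern in Table~\ref{ta1} has a simple explanation. Each band in (\ref{ctrl}) is essentially a difference of two averages of $y$, so the tolerance of the benchmark can shift it by $2G$. Only the slowest band, which is measured from the known cruising line, is shifted by just $G$. A window slightly wider than $(2k-1)G$ thus pays for $k$ bands, each covering a factor $\Lambda^{1/k}$ of time scales. A given displacement performed $r$ times faster costs $r^3$ times more energy.
\end{remark}

\begin{remark}
An additive allowance does not remove the loss. Fix $C$, $R_0$, $G$, $H$ and the leader's limits, and let Assumption~\ref{A1} hold. Take the random episode of Steps 5 and 6 with $k=\lceil C\rceil$, and with a fixed length for which the ratio bound exceeds $4R_0$. Precede it by a cruise of length $\tau_*$, and give its deviation from cruising a random sign. Fill $[0,t_f]$ with independent copies, leaving out the one that contains $t_g$ and any incomplete one.

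Whatever the state of the controlled vehicle when a copy begins, one of the two signs forces a displacement of at least $(2k+1-C)G$ relative to coasting. Step 6 therefore applies to each copy with the loss of a factor $2$, while the paths $z_i$ can be concatenated. Hence $\mathbb E[J^u-R_0J^*]$ grows at least linearly in $t_f$ for every controller.
\end{remark}

The next theorem shows that a logarithmic window removes the loss almost entirely.

\begin{theorem}\label{T2}
Consider Problem~\ref{P1} with $H=0$. For every $\varepsilon\in(0,1)$ there is a constant $K$, depending only on $\varepsilon$, such that $C\ge K\ln\Lambda$ implies
\[
R\le1+\varepsilon.
\]
The controller satisfies $|u|\le Ka$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{L3}(ii), we may ignore (\ref{spd}). Let $Y$ and $Z$ be as before, with $Z$ continued affinely after $t_f$. Since $H=0$, either $|\dot Y|\le1$ or $|\ddot Y|\le1$ throughout. Use the filters with $r=2$ and with $1$ in place of $\varepsilon$ in (\ref{ker}), so that their constants are absolute. Put $d_j=D_j*Y$ and $s_j=D_j*Z$. Then $|d_j-s_j|\le4$ on $[0,t_f]$.

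For $M\ge8$, define
\begin{align*}
\gamma(d)&=\frac\pi2\min\Big\{1,\max\Big\{0,\frac{\ln(|d|/M)}{\ln M}\Big\}\Big\},\\
S(d)&=d\sin\gamma(d).
\end{align*}
The function $S$ is $2$-Lipschitz, vanishes for $|d|\le M$, and satisfies $|S(d)-d|\le M^2$. Let $n$ be the least index with $\tau_n\le1$, so that $n\le c\ln\Lambda$. The controller follows $v_0t+X$, where
\[
X=\sum_{j=1}^nF_j*S(d_j).
\]
As in (\ref{err}) and (\ref{peak}), we have $|X-Y|\le nM^2+2$ and $|\ddot X|\le cM^2$.

On $[0,t_f]$, we have $d_j=0$ for $j\le0$. For $j>n$, the vanishing moments of $D_j$ give $|d_j|\le4$, so $S(d_j)=0$. The sum defining $X$ may therefore be taken over $|j|\le N$ for any $N\ge n$. All sums below have this range.

For a family $f=(f_j)$ of square integrable functions, let
\begin{align*}
Q(f)&=\Big\|\sum_j\ddot F_j*f_j\Big\|^2\\
&=\sum_{i,j}\iint\Gamma_{ij}(t-t')f_i(t)f_j(t')\,dt\,dt',
\end{align*}
where $\Gamma_{ij}(t)=\int\ddot F_i(s-t)\ddot F_j(s)\,ds$. Moving all four derivatives onto the wider kernel shows that $\|\Gamma_{ij}\|_1\le c\max\{\tau_i,\tau_j\}^{-4}$. Put $\nu_j=\tau_j^{-2}\|f_j\|$. By H\"older's inequality,
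\begin{align}
V(f)&:=\sum_{i,j}\iint|\Gamma_{ij}(t-t')|\,|f_i(t)|^{\frac32}|f_j(t')|^{\frac12}dt\,dt'\notag\\
&\le c\sum_{i,j}2^{-|i-j|}\nu_i^{3/2}\nu_j^{1/2}\le c\sum_j\nu_j^2. \label{V}
\end{align}
For positive numbers $\xi$ and $\eta$, the inequality $2\cosh\lambda\ge2+\lambda^2$ gives
\begin{equation}
\xi\eta\Big(2+\frac14\ln^2\frac\xi\eta\Big)\le\xi^{\frac32}\eta^{\frac12}+\xi^{\frac12}\eta^{\frac32}. \label{cosh}
\end{equation}
In particular, $Q(f)\le V(f)$. For $s=(s_j)$, (\ref{V}) and Lemma~\ref{L1}(ii) give $V(s)\le c\|\ddot Z\|^2$.

Now expand $Q(s\sin\gamma(s))+Q(s\cos\gamma(s))$. The result is the expansion of $Q(s)$ with each integrand multiplied by $\cos\big(\gamma(s_i(t))-\gamma(s_j(t'))\big)$. This factor differs from $1$ by at most
\[
\frac12\Big(\frac\pi{2\ln M}\Big)^2\ln^2\Big|\frac{s_i(t)}{s_j(t')}\Big|.
\]
Since $Q\ge0$, (\ref{cosh}) yields
\begin{equation}
Q(S(s))\le Q(s)+\frac{c}{\ln^2M}\|\ddot Z\|^2. \label{ims}
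\end{equation}
By Plancherel's theorem, as $N\to\infty$,
\[
Q(s)=\|(L_N-L_{-N-1})*\ddot Z\|^2\to\|\ddot Z\|^2.
\]

Finally, let $f_j=S(d_j)-S(s_j)$ on $[0,t_f]$ and $f_j=0$ elsewhere. We have $|f_j|\le8$, and $f_j=0$ unless $|s_j|>M/2$. Hence $|f_j|\le16|s_j|/M$, and (\ref{V}) gives $Q(f)\le cM^{-2}\|\ddot Z\|^2$. On $[0,t_f]$,
\[
\ddot X=\sum_j\ddot F_j*\big(S(s_j)+f_j\big).
\]
The triangle inequality and (\ref{ims}) therefore give
\[
J^u\le\Big(1+\frac c{\ln^2M}\Big)J^*(y).
\]
It remains to choose $M$ large in terms of $\varepsilon$.
\end{IEEEproof}

\subsection{Fixed Terminal Time Problem}\label{fixed}

When the preferred arrival time falls in a red interval, the method of \cite{mc1} prescribes arrival at an endpoint of a green interval. There is then no room for a margin such as (\ref{adm}). In this subsection, $t_f$ is the prescribed arrival time, and a leader is admissible if it satisfies (\ref{lead}) and $y(t_f)=l$. In other words, we know where the leader will be at time $t_f$, but not how it will get there.

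\begin{problem}\label{P2}
Fixed Terminal Time Problem Behind a Leader
\[
\min_u\ \int_0^{t_f}u^2(t)\,dt
\]
subject to (\ref{dyn}), (\ref{win}) and $x(t_f)=l$.
\end{problem}

The speed limits (\ref{spd}) are not imposed here. The benchmark and the ratio $R$ are defined as before, and Assumption~\ref{A1} now includes $l=v_0t_f$. The controller and the benchmark have exactly the same travel time.

\begin{theorem}\label{T3}
For Problem~\ref{P2} with $H=0$, the upper and lower bounds on $R$ in Theorem~\ref{T1} hold under the same conditions. Hence so does Corollary~\ref{C1}.
\end{theorem}

\begin{IEEEproof}
The paths in Step 5 satisfy $y_i(t_f)=z_i(t_f)=v_0t_f$, so the proof of the lower bound is unchanged.

For the upper bound, let $\theta(t)=t_f-t$. Let $\bar x$ be the trajectory generated by
\[
\bar u=3(l-v_0t_f)\,\theta/t_f^3,
\]
which is the solution of \cite{mc1} when no limit is active. Every input that arrives on time has $\int\theta(u-\bar u)=0$, and hence
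\begin{equation}
\int_0^{t_f}u^2=\int_0^{t_f}\bar u^2+\int_0^{t_f}(u-\bar u)^2. \label{orth}
\end{equation}
Put $\tilde y=y-\bar x$ and $\tilde z=z-\bar x$. We apply (\ref{ctrl}) with
\[
Y=\tilde y/\theta,\qquad Z=\tilde z/\theta,\qquad g=1/\theta,
\]
and let the vehicle follow $x=\bar x+\theta X$.

We first verify (\ref{reg}), using $\tilde y(t_f)=0$. If $\Delta=1$, then $|l-v_0t_f|\le t_f$, so $|\dot{\tilde y}|\le\frac52$ and $|Y|\le\frac52$. Thus $|\theta\dot Y|=|\dot{\tilde y}+Y|\le5$. If $a=1$, then $|l-v_0t_f|\le t_f^2/2$, so $|\ddot{\tilde y}|\le\frac52$. Taylor's formula gives $|\dot Y|=|\tilde y+\theta\dot{\tilde y}|/\theta^2\le\frac54$. Thus $|\theta\ddot Y|=|\ddot{\tilde y}+2\dot Y|\le5$. In both cases, (\ref{err2}) gives $|x-y|\le(2k-1)(1+2\varepsilon)$.

In the rest of the proof, norms are taken over $[0,t_f)$. The bound (\ref{en}) holds for every $b<t_f$. Multiplying it by $2\theta(b)$ and integrating over $b$, we obtain
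\begin{equation}
\|\theta\ddot X\|^2\le K\Lambda^{3/k}\|\theta\ddot Z\|^2. \label{wen}
\end{equation}
For any $f$ with $\dot f(0)=0$, integration by parts gives
\begin{align*}
\int_0^b\big(\partial^2(\theta f)\big)^2&=\int_0^b(\theta^2\ddot f^2+2\dot f^2)-2\theta(b)\dot f(b)^2,\\
\int_0^b\dot f^2&=2\int_0^b\theta\dot f\ddot f-\theta(b)\dot f(b)^2.
\end{align*}
For $f=X$, the second identity gives $\|\dot X\|\le2\|\theta\ddot X\|$, and the first then gives $\|u-\bar u\|\le3\|\theta\ddot X\|$. For $f=Z$, we have
\[
\dot Z(b)=-\theta(b)^{-2}\int_b^{t_f}\theta\,\ddot{\tilde z},
\]
so the boundary term tends to zero as $b\to t_f$. The first identity then gives $\|\theta\ddot Z\|\le\|\ddot{\tilde z}\|$.

Combining these bounds with (\ref{wen}) and (\ref{orth}) proves $J^u\le K\Lambda^{3/k}J^*(y)$. Since $\dot X\in L^2$, the function $X$ is bounded, and so $x(t_f)=\bar x(t_f)=l$.
\end{IEEEproof}

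\section{Numerical Example}\label{ne}

The first regime in Table~\ref{ta1} is visible at ordinary scales and can be checked by hand. We take the speed limits $2.78$ and $22.22$~m/s and the acceleration $a=2.5$~m/s$^2$ from \cite{mc1}. Let $l=1100$~m, $[t_g,t_f]=[60,100]$~s, $v_0=12.5$~m/s, $G=2$~m and $C=2$.

Leader A drops back by $2$~m during the first $80$~s, along the cubic step $\varphi$, and then cruises. Its benchmark energy is zero, so a controller with a finite ratio must not react to it.

Leader B does the same and then drops back by another $4$~m within $4$~s, with peak acceleration $1.5$~m/s$^2$. A clairvoyant vehicle can drop back by $4$~m during the first $80$~s, at the cost $192/80^3$~m$^2$/s$^3$. The controller cannot tell B from A before time $80-H$, and it must have dropped back by $2$~m at $84$~s. This costs at least $12/(4+H)^3$. Therefore
\[
R\ge\frac1{16}\Big(\frac{80}{4+H}\Big)^3.
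\]
The bound equals $500$, $62.5$ and $4$ for previews of $0$, $4$ and $16$~s, respectively. Both energies are small in this single episode, and the bound concerns their ratio.

\section{Conclusions}\label{con}

This paper determined the order of the worst-case energy ratio caused by limited prediction of the vehicle ahead, for every fixed window factor $C>1$ other than the odd integers. Under Assumption~\ref{A1}, the ratio grows as $\Lambda^{3/k}$ for $2k-1<C<2k+1$. A window of logarithmic width is necessary for a bounded ratio, and it lets a controller without preview come within $1+\varepsilon$ of the benchmark.

Several questions remain. The exponent at the odd integers is not determined. The constants in the upper bounds are large and were not optimized, and the controllers have not been tested in simulation. It would also be useful to treat equal acceleration limits for the two vehicles, speed limits together with a prescribed arrival time, and a red light that separates the vehicle from its leader.

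\appendices

\section{Proof of Lemma~\ref{L1}}\label{a1}

We first construct $L$. Choose a smooth probability density $\phi$ and smooth functions $\phi_1,\phi_2$, all compactly supported in $(0,1)$. Require that, for $i=0,1,2$, the moment $\int t^i\phi_j$ equals $1$ if $i=j$ and $0$ otherwise. With $m_i=\int t^i\phi$, put
\[
L(t)=\delta^{-1}\phi(t/\delta)-m_1\delta\phi_1(t)-m_2\delta^2\phi_2(t).
\]
This kernel has the moments in (\ref{ker}), and $\|L\|_1\le1+\varepsilon/2$ for small $\delta$. The norm bound in (\ref{ker}) then holds for small $\sigma$.

For $j\le0$, the kernel $L_j$ vanishes on $[0,t_f]$ because $\mu\tau_j\ge t_f$. Also $F_j*D_j=L_j-L_{j-1}$. Each of the two terms of $D_j$ has $L^1$ norm at most $1+\varepsilon$, by (\ref{ker}) with $\sigma'=\sigma$ and $\sigma'=\sigma/r$. These facts prove (i).

The kernel $D_j$ is supported in $[0,\tau_{j-1}]$, has $L^1$ norm at most $4$, and has vanishing moments of orders $0$, $1$ and $2$. Its Fourier transform therefore satisfies $|\hat D_j(\omega)|\le4\min\{1,\zeta_j^3\}$, where $\zeta_j=|\omega|\tau_{j-1}$. The same holds for the unit impulse minus $L_{j-1}$.

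The function $s_j$ has compact support, and $\ddot s_j=D_j*\ddot Z$. Part (ii) follows from Plancherel's theorem, since for $r\ge2$,
\[
\sum_j(\zeta_j^{-2}+\zeta_j^{-4})|\hat D_j(\omega)|^2\le32\sum_j\min\{\zeta_j^2,\zeta_j^{-2}\}\le c.
\]

\section{Proof of Lemma~\ref{L2}}\label{a2}

The first assertion holds by construction. Write $\tau=\tau_{j-1}$ and $\bar q=e^{t/\tau}s$. Since $\bar q$ lies between the barriers, the play $q$ never moves away from it. Thus, almost everywhere on $[0,b]$,
\[
\frac d{dt}|q-\bar q|\le|\dot{\bar q}|-|\dot q|.
\]
As $q(0)=\bar q(0)$, this gives the familiar minimal variation property $\int_0^t|\dot q|\le\int_0^t|\dot{\bar q}|$ for $t\le b$.

Put $\lambda=e^{-t/\tau}\dot q$ and $f=\dot s+s/\tau$ on $[0,b]$, and set both to zero elsewhere. After multiplication by $e^{-t/\tau}/\tau$, the last inequality reads
\[
E_{j-1}*|\lambda|\le E_{j-1}*|f|.
\]
It remains valid after $b$, where both sides decay at the same rate. Since $\dot p=\lambda-E_{j-1}*\lambda$, Young's inequality gives $\|E_{j-1}*|\dot p|\|\le2\|f\|$. Finally,
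\[
2\tau_i\big\|E_i*|\dot p|\big\|^2=\iint e^{-|t-t'|/\tau_i}|\dot p(t)||\dot p(t')|\,dt\,dt'
\]
is nondecreasing in $\tau_i$. Hence $\|E_j*|\dot p|\|\le\sqrt r\,\|E_{j-1}*|\dot p|\|$, which completes the proof.

\section{Proof of Lemma~\ref{L3}}\label{a3}

We enforce the upper speed limit, with $1+\varepsilon$ in place of $(1+\varepsilon)^2$. The mirror image of the construction is then applied to the result. It produces a speed between $v_{\min}$ and the larger of $v_{\min}$ and its input speed, so it preserves the upper limit.

Let $\beta$ be a nondecreasing Lipschitz function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta,\infty)$. Put $m=\max\{v_{\max}-v,0\}$, and define $\tilde x$ by
\[
\dot{\tilde x}=v_{\max}-(1-\beta(\xi))m,\qquad\xi=x-\tilde x,\quad\xi(0)=0.
\]
Then $\dot{\tilde x}(0)=v_0$, $\dot{\tilde x}\le v_{\max}$, and
\[
\dot\xi=\max\{v-v_{\max},0\}-\beta m.
\]
Thus $\xi\ge0$, and $\tilde x-y\le W$. The difference $y-\tilde x$ is at most $W+\eta$ while $\xi\le\eta$, and it does not increase while $\xi>\eta$. Therefore
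\[
|\tilde x-y|\le W+\eta,\qquad0\le\xi\le2W+\eta.
\]

With $A=\beta\beta'$, the new acceleration is $\tilde u=-(1-\beta)\dot m-Am^2$ almost everywhere. Let $B\ge0$ be Lipschitz with $B(0)=0$, and let $\kappa>1$. Then
\begin{align*}
&\tilde u^2+\frac d{dt}\big(m^3B(\xi)\big)-\kappa\dot m^2=-\big(\kappa-(1-\beta)^2\big)\dot m^2\\
&\qquad+\big(2(1-\beta)A+3B\big)m^2\dot m-(\beta B'-A^2)m^4.
\end{align*}
This quadratic form in $(\dot m,m^2)$ is nonpositive if
\begin{equation}
(2A+3B)^2\le4(\kappa-1+\beta)(\beta B'-A^2) \label{ric}
\end{equation}
on $[0,2W+\eta]$. In that case, integration gives $\int\tilde u^2\le\kappa\int\dot m^2\le\kappa\int u^2$.

For (i), take $\eta=\varepsilon W$, $\beta=\xi/\eta$ on $[0,\eta]$, $B=2\xi/\eta^2$ and $\kappa=5(1+2/\varepsilon)^2$. For $\xi<\eta$, the left side of (\ref{ric}) is $64\beta^2/\eta^2$, while $\beta B'-A^2\ge\beta^2/\eta^2$ and $\kappa\ge17$. For $\xi>\eta$, the two sides are $36\xi^2/\eta^4$ and $8\kappa/\eta^2$. Hence (\ref{ric}) holds.

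For (ii), take $\kappa=1+\varepsilon$ and $B_0=1/(18W)$. Let $\beta$ solve
\[
\beta'=B_0\Big(\frac{\varepsilon+\beta}{1+\varepsilon}\Big)^8,\qquad\beta(0)=0,
\]
until it reaches $1$ at a point $\eta\le KW$. On $[0,\eta]$, take $B=A$. Then $\beta B'\ge9A^2/(\varepsilon+\beta)$, so the right side of (\ref{ric}) is at least $28A^2$, while the left side is $25A^2$. On $[\eta,\eta+2W]$, where $A=0$, let $B$ increase linearly from $B_0$ to $2B_0$. The left side is at most $36B_0^2$, and the right side is at least $2B_0/W=36B_0^2$. Hence (\ref{ric}) holds again.

It remains to bound $Am^2$. Before the first zero of $m$, we have $\xi=A=0$. Afterwards, let $\ell$ be the integral of $m$ since its latest zero. Then $m^2\le2\ell\sup|u|$ and $d\xi/d\ell=-\beta(\xi)$. In both cases, $\beta\ge\xi/(KW)$, $A\le K\xi/W^2$ and $\xi\le KW$. It follows that $\xi\le KWe^{-\ell/(KW)}$, so $A\ell\le K$. Thus $|\tilde u|\le K\sup|u|$.

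\end{document}
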